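# Near-Optimal Integrated Ad Auctions under Nested Sparsity Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that mixes advertisements with organic results must space out similar items. Its rules have the form "at most $c$ items of this class in any $l$ consecutive slots", for all ads, for each ad format, for each merchant, and so on. Li, Qi, Wang and Yu asked how to trade off revenue and merchandise volume under one such rule. We treat arbitrarily many rules, with arbitrary quotas and window lengths, provided that any two classes are nested or disjoint and each item is subject to a bounded number of rules. Each item may have its own non-increasing click curve, and slots may stay empty when unrestricted items are lacking. For independent regular values and every fixed $\varepsilon>0$, we give a mechanism that is truthful in expectation, never breaks a rule, runs in expected polynomial time, and attains a $1-\varepsilon$ fraction of the optimal weighted sum of revenue and volume. It rests on an approximate Birkhoff–von Neumann theorem for pages that obey the rules. Exact optimization is strongly NP-hard already for disjoint classes, and the problem is APX-hard for two crossing partitions.

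**Keywords:** E-Commerce Platforms · Ad Auctions · Sparsity Rules · Approximation Schemes

## 1 Introduction

A result page of an e-commerce platform has two purposes. Advertisements bring revenue, and all displayed products bring gross merchandise volume, which stands in for user experience. Li, Qi, Wang and Yu [1] proposed an integrated ad system that allocates ads and organic items together. Without layout restrictions, they showed that ranking by a weighted sum of virtual value and volume is optimal.

Real pages have layout restrictions. For a mobile feed, [1] allows at most $c$ ads in any $l$ consecutive slots and fills the page greedily. That mechanism is not optimal: the Appendix gives a three-slot counterexample to [1, Theorem 5]. Moreover, a platform may impose many such rules at once. It may allow two ads in five slots, one video ad in twelve, one organic product of each category in four, and one of each subcategory in ten.

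These rules compete for the same slots, and their windows may have very different lengths. One cannot make room by delaying items slightly, since a click curve may drop sharply at any slot, as it does at the end of the page. Can a truthful and efficient auction still come arbitrarily close to the optimal trade-off? We show that it can whenever the rules form a hierarchy of bounded depth.

### 1.1 Our Contribution

Call a system of rules *nested of depth $d$* if any two classes are nested or disjoint and each item is subject to at most $d$ rules. We fix $d$ and $\varepsilon$. The numbers of items, slots and rules, the quotas, and the window lengths are unrestricted.

- **Structure.** One linear program of polynomial size contains every legal page, scaled by $1-\varepsilon$. Each of its points is realized by a lottery over legal pages in which items only move upward from their prescribed slots (Theorem 1).
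- **Mechanisms.** For independent regular values and non-increasing click curves, we obtain a truthful-in-expectation $(1-\varepsilon)$-approximation of any weighted sum of revenue and volume (Theorem 2). After offline calibration of one parameter, the same mechanisms solve the volume-constrained problem up to a factor $1-2\varepsilon$ in both revenue and volume (Theorem 3).
- **Limits.** Unless P = NP, there is no fully polynomial scheme for disjoint classes, and no approximation scheme for two crossing partitions (Theorem 4).

The degree of the polynomial is a very large function of $d$ and $1/\varepsilon$. The results concern what is achievable in polynomial time, and we do not propose the algorithm for deployment.

### 1.2 Related Work

**Auctions for mixed pages.** Besides [1], the closest work is the Ad Types problem of Colini-Baldeschi et al. [2], with one discount curve per type and a minimum gap for each pair of types. Their exact algorithm is exponential in the number $k$ of types, and they show that general gaps are hard to approximate within $k^{1-\varepsilon}$. For gaps between ads of the same type, Theorem 1 gives an approximation scheme for any number of types. Recent work addresses other features of mixed pages: items available in both ad and organic form [3], learned ranges of feeds [4], and spatial externalities [5].

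**Constrained ranking and scheduling.** Celis, Straszak and Vishnoi [6] impose quotas on prefixes of a ranking. For disjoint classes and separable values their problem is polynomial, whereas ours is NP-hard. Disjoint classes of identical items with quota one give the blocking bandits of Basu et al. [7]. Kleinberg and Immorlica [8] give an approximation scheme for the long-run average reward of the related recharging bandits, treating frequent and rare arms separately. We know of no earlier approximation scheme for nested window rules with position-dependent values.

**Borrowed tools.** We choose scales by the shifting technique [9]. Obtaining truthfulness from an exactly implemented, scaled linear program follows Lavi and Swamy [10], and sampled payments follow Archer et al. [11]. Bernoulli factories [12,13] were brought to mechanism design by Dughmi et al. [14]. Random omission of ads is also used for truthfulness in [15].

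**Organization.** Section 2 gives the model. Section 3 derives the mechanisms from Theorem 1, which Section 4 proves. Section 5 proves the hardness results, and Section 6 lists open problems.

## 2 Notations and Preliminaries

### 2.1 Integrated Ad System with Sparsity Rules

There is a set $I$ of $n$ items, each an ad or an organic item, and there are slots $[K]=\{1,\dots,K\}$. Item $i$ has a public volume $g_i\ge0$ per click and public click rates $\gamma_{i1}\ge\dots\ge\gamma_{iK}\ge0$, listed in the input. The model of [1] has $\gamma_{ik}=w_i\beta_k$.

Each ad is a separate bidder, with private value $v_i\in[0,\bar v_i]$ per click. Values are independent, with distributions $F_i$ and positive densities $f_i$. The virtual value $\phi_i(v)=v-(1-F_i(v))/f_i(v)$ is non-decreasing. Organic items have $v_i=\phi_i=0$.

A *rule* $r=(S_r,c_r,l_r)$ has a class $S_r\subseteq I$ and integers $1\le c_r\le l_r\le K$. It allows at most $c_r$ items of $S_r$ in any *window* of $l_r$ consecutive integers. The case $l_r=K$ is a budget for the whole page. Several rules may share a class.

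A *page* $p$ places some of the items in distinct slots $p_i$. It is *legal* if it obeys all rules. Its item–slot incidence matrix is $\chi(p)$.

Slots may be empty, since the rules may force this. If at least $K$ organic items are subject to no rule, they can fill all empty slots afterwards. This changes no ad's clicks or payment and does not reduce volume.

### 2.2 Mechanism Design

A mechanism maps bids to a random legal page and payments. Let $X_i(v)$ be the expected number of clicks of item $i$. A mechanism is *feasible* if it is Bayesian incentive compatible and interim individually rational. It is *truthful in expectation* if truthful bidding maximizes each bidder's expected utility for all bids of the others.

**Lemma 1 (Myerson [16]).** *A feasible mechanism has expected revenue at most $\mathbb E\sum_i\phi_i(v_i)X_i(v)$. Suppose that each $X_i$ is non-decreasing in $v_i$ and that bidder $i$ pays $v_iX_i(v)-\int_0^{v_i}X_i(s,v_{-i})\,ds$ in expectation. Then the mechanism is feasible and truthful in expectation, and equality holds.*

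For running times, we assume that virtual values can be evaluated and uniform random numbers drawn.

### 2.3 Core Problems

Put $\mathrm{Volume}=\mathbb E\sum_i g_iX_i(v)$. Following [1], we consider two problems over all feasible mechanisms.

- $UCST(\alpha)$: maximize $\alpha\cdot\mathrm{Revenue}+(1-\alpha)\cdot\mathrm{Volume}$, for a given $\alpha\in[0,1]$.
- $CST(V_0)$: maximize Revenue subject to $\mathrm{Volume}\ge V_0$.

## 3 Near-Optimal Mechanisms

Both mechanisms rest on the following theorem, which involves neither values nor click rates.

**Theorem 1.** *Fix $d$ and $\varepsilon\in(0,1/2)$. For nested rules of depth $d$, one can construct in time polynomial in $n$ and $K$ a linear program whose feasible region projects onto a polytope $P\subseteq[0,1]^{I\times[K]}$ with two properties.*

1. *For every legal page $p$, we have $(1-\varepsilon)\chi(p)\in P$.*
2. *Given $x\in P$, one can sample in expected polynomial time a legal page $p$ and a target $k_i\ge p_i$ for each shown item, such that*
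$$\Pr[i\text{ is shown and }k_i=k]=x_{ik}\qquad\text{for all }i,k.$$

### 3.1 The Unconstrained Problem

Let $\psi_i=\alpha\phi_i(v_i)+(1-\alpha)g_i$.

> **Mechanism $\mathcal M(\alpha)$.**
> 1. Maximize $\sum_{i,k}\psi_i\gamma_{ik}x_{ik}$ over $P$ by a fixed deterministic algorithm. Put $X_i(v)=\sum_k\gamma_{ik}x_{ik}$.
> 2. Sample a page and targets by Theorem 1. Retain each shown item with probability $\gamma_{ik_i}/\gamma_{ip_i}$, reading $0/0$ as $0$.
> 3. For each retained ad, draw $s$ uniformly from $[0,v_i]$ and charge $v_i\bigl(1-X_i(s,v_{-i})/X_i(v)\bigr)$ per click.

**Theorem 2.** *In the model of Section 2, with nested rules of fixed depth and fixed $\varepsilon$, the mechanism $\mathcal M(\alpha)$ runs in expected polynomial time and always shows a legal page. It is truthful in expectation, its prices per click lie in $[0,v_i]$, and it attains at least $1-\varepsilon$ times the optimum of $UCST(\alpha)$.*

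*Proof.* The ratios in step 2 are at most one, and deleting items preserves legality. After step 2, item $i$ receives exactly $X_i(v)$ expected clicks.

Suppose that a higher bid changes $(\psi_i,X_i)$ to $(\psi_i',X_i')$. If $\psi_i'=\psi_i$, the solution is unchanged. Otherwise $\psi_i'>\psi_i$, and adding the two optimality inequalities gives $(\psi_i'-\psi_i)(X_i'-X_i)\ge0$. Thus $X_i$ is monotone, the prices lie in $[0,v_i]$, and the expected payments are those of Lemma 1.

By that lemma, our objective equals $\mathbb E\sum_i\psi_iX_i$. For any feasible mechanism the objective is at most $\mathbb E\max_p\sum_{i,k}\psi_i\gamma_{ik}\chi(p)_{ik}$, with the maximum over legal pages. Part 1 of Theorem 1 compares the two at every bid profile. ∎

### 3.2 The Constrained Problem

For $\mu>0$, let $\bar{\mathcal M}(\mu)$ draw $\lambda$ uniformly from $[\mu,(1+\varepsilon)\mu]$ and run $\mathcal M(1/(1+\lambda))$. It is truthful in expectation for every $\mu$.

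**Theorem 3.** *Under the assumptions of Theorem 2, let $V_0>0$ be attainable and let $R^*$ be the optimum of $CST(V_0)$. For some $\mu$ independent of the bids, $\bar{\mathcal M}(\mu)$ has revenue at least $(1-2\varepsilon)R^*$ and volume at least $(1-2\varepsilon)V_0$.*

*Proof.* Let $R(\lambda)$ and $V(\lambda)$ be the revenue and volume for a given $\lambda$. Both are bounded and nonnegative. Theorem 2 gives
$$R(\lambda)+\lambda V(\lambda)\ge(1-\varepsilon)(R^*+\lambda V_0).$$
Put $V_1=(1-\varepsilon)V_0/(1+\varepsilon)\ge(1-2\varepsilon)V_0$. The average volume $\bar V(\mu)$ is continuous in $\mu$, and the inequality shows that it exceeds $V_1$ for large $\mu$. Averaging the inequality yields
$$\bar R(\mu)\ge(1-\varepsilon)R^*+(1+\varepsilon)\mu\,(V_1-\bar V(\mu)).$$
If $\bar V(\mu)=V_1$ for some $\mu$, take that $\mu$. Otherwise $\bar V>V_1$ everywhere, and any sufficiently small $\mu$ works. ∎

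As in [1], finding the multiplier is an offline search that requires expected volumes under the priors. Our running-time bound concerns the auction once $\mu$ is given.

## 4 The Decomposition Theorem

We prove Theorem 1. First we show that, after a few deletions, the items of any page can be shifted upward at random so that each rule sees two kinds of items. Those of the first kind number at most a constant times the quota. Those of the second kind are spread over a range much longer than the window. For small quotas, a linear program lists the first kind explicitly and describes the second by densities. Large quotas are imposed in expectation and enforced by concentration.

### 4.1 Making Room in a Page

Add the *root rule* $(I,1,1)$, which says that slots are distinct, and increase $d$ by one. Constants in $O(\cdot)$ depend only on $d$. Let $\delta\le1/20$ be a small constant with $1/\delta$ an integer.

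For an integer $a\ge1/\delta$, choose the following in order:

- $\Lambda=(3da^2)^{2^d}$;
- a power of two $G\ge3\Lambda a^5$;
- an integer $N$ sufficiently large in terms of $d,\delta,a$;
- an integer $b\ge G$ sufficiently large in terms of $d,\delta,a,N$.

There are $1/\delta$ *stages*. The first has $a=1/\delta$. Each stage passes to the next the value $a^+=a+b+\Lambda(1+2G^{1/\delta}b)$. All these numbers are constants, and the intervals $(a,b]$ of different stages are disjoint.

An item is *admissible* at a stage if none of its rules has a quota in $(a,b]$ and no two of its rules have a ratio of window lengths in $(a,b]$. Each item is inadmissible at no more than $d+d^2$ stages.

**Lemma 2.** *Let $p$ be a legal page. One can randomly choose a stage, a set $J$ of shown items admissible at that stage, and integer ranges $0\le\rho_i\le p_i/2$ for $i\in J$, so that each shown item is in $J$ with probability $1-O(\delta)$. Moreover, for every rule $r=(S,c,l)$, the following always hold with $Y_r=\{i\in J\cap S:\rho_i\le bl\}$.*

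- *(a) If $\rho>bl$ is the range of an item of $J$, then at most $c\rho/(a^5l)$ items of $J\cap S$ have a smaller range.*
- *(b) $|Y_r|\le ac$. If $c\le a$, all items of $Y_r$ have the same range.*
- *(c) For every $\theta\in[0,1)$, each window of length $l$ contains $p_i-\lfloor\theta\rho_i\rfloor$ for at most $(1+2\delta)c$ items $i\in Y_r$.*

*Proof.* Only shown items are considered. At each stage, every rule has a set $W_r\subseteq S_r$ with $|W_r|\le ac_r$. At the first stage these sets are empty.

**A closure process.** Put $m_r=\lceil c_r/a\rceil$, so that $|W_r|\le a^2m_r$. List $W_r$ by position and call the items numbered $1,m_r+1,2m_r+1,\dots$ *markers*. There are at most $a^2$ of them. For $i\in W_r$, let $z_r(i)$ be the last marker position that is at most $p_i$.

For an integer $s\ge0$, start with $X=\{i:p_i\le s\}$. A rule $r$ *fires* once $|X\cap W_r|\ge m_r$. It then adds to $X$ every $i\in W_r$ with $p_i-z_r(i)\le s$. The final set $X(s)$ grows with $s$. Let $s_i$ be the least $s$ with $i\in X(s)$, so $1\le s_i\le p_i$. We claim that every rule $u$ satisfies
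$$|X(s)\cap S_u|\le\Lambda c_u(1+s/l_u).\tag{1}$$

Run the process in rounds, firing all newly enabled rules together. A rule that fires in a round after the first intersects a rule that fired in the preceding round. A sequence of distinct rules in which consecutive classes intersect has length at most $2^d-1$. Indeed, by nestedness one of its classes contains all the others, and removing that rule leaves at most two such sequences of depth $d-1$. Hence there are fewer than $2^d$ rounds.

An interval of $s+1$ slots holds at most $c_u(1+s/l_u)$ items of $S_u$, so (1) initially holds with coefficient $1$. In one round, the rules with $S_r\supseteq S_u$ add items from at most $da^2$ such intervals. A firing rule with $S_r\subsetneq S_u$ adds at most $a^2m_r\le a^2|X\cap W_r|$ items. These rules together add at most $da^2|X\cap S_u|$. Each round therefore multiplies the coefficient by at most $3da^2$, which proves (1).

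For the next stage, put
$$W_r^+=W_r\cup\{i\in S_r:s_i\le2G^{1/\delta}bl_r\}.$$
By (1), $|W_r^+|\le a^+c_r$.

**The random choice.** Choose a stage and a residue $h$ modulo $1/\delta$, uniformly and independently. Discard $i$ if it is inadmissible, if it lies in some $W_r^+\setminus W_r$, or if $\lfloor\log_Gs_i\rfloor\equiv h-1$. The second event occurs at no more than $d$ stages, because the sets $W_r$ only grow. So $i$ is discarded with probability $O(\delta)$. The remaining items form $J$.

Let $\rho(s)=G^j/2$ for the largest $j\ge1$ with $j\equiv h$ and $G^j\le s$. If there is no such $j$, let $\rho(s)=0$. This function is non-decreasing. Put $\rho_i=\rho(s_i)$.

**(a)** Let $\rho=G^j/2$. An item of $J$ with a smaller range has $s_i<G^j$. Since it was not discarded, $s_i<G^{j-1}=2\rho/G$. By (1) and $\rho>Gl$, the class $S$ has at most $3\Lambda c\rho/(Gl)\le c\rho/(a^5l)$ such items.

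**(b)** If $\rho_i\le bl$, then $s_i\le2G^{1/\delta}bl$. Thus $Y_r\subseteq J\cap W_r^+\subseteq W_r$. If $c\le a$, then $m_r=1$ and every item of $W_r$ is a marker, so all have the same $s_i$.

**(c)** The claim is trivial if $|W_r|<m_r$. Otherwise let $\sigma$ be the least $s$ for which $r$ fires. At most $m_r-1$ items of $W_r$ have $s_i<\sigma$. Each other item has $s_i=\sigma$ or $\sigma<s_i\le p_i-z_r(i)$. In both cases,
$$p_i-\lfloor\theta\rho_i\rfloor+\lfloor\theta\rho(\sigma)\rfloor\in[z_r(i),p_i].$$
A window meets at most $c+m_r-1$ of these intervals: at most $c$ end in it, and those that end beyond it share a marker. The total is at most $c+2(m_r-1)\le(1+2\delta)c$. ∎

### 4.2 The Linear Program

Fix a stage. Restrict the rules to admissible items and drop rules with empty classes. Every remaining rule is *small*, with $c\le a$, or *large*, with $c>b$.

**Leaders.** Arrange the small rules in a tree by inclusion, with the root rule on top and equal classes ordered arbitrarily. The root is a *leader*. Going downward, a rule $r$ becomes a leader if $l_r>al_u$, where $u$ is its nearest leader ancestor. Admissibility then gives $l_r>bl_u$. Otherwise $r$ joins the *group* of $u$, which also contains $u$.

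Below these *inner* leaders, attach for each item $i$ a *leaf* leader with class $\{i\}$ and $l=\infty$. From now on, parents and children refer to the tree of leaders.

**Blocks and sites.** For an inner leader $u$, let $B_u$ be the power of two in $[Nl_u,2Nl_u)$. Its *blocks* are the integer intervals $(jB_u,(j+1)B_u]$ contained in $[K]$. The *sites* of a leader are the blocks of its parent, and the sites of the root are single slots. Each block of $u$ is partitioned into sites of $u$, whose length $B$ satisfies
$$B-1\le2Nl_u/b.\tag{2}$$

An assignment of intervals to items is *safe* for a rule if the rule holds however a slot is chosen from each interval. We use one way of producing safe assignments. Suppose positions $q_1<\dots<q_m$ obey a rule. Give the $j$th item an interval of length $B$ containing $q_j+2j(B-1)$, after any common translation. Points chosen from these intervals are at least as far apart as the original positions, so the assignment is safe. We call this *spreading*.

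**Bundles and plans.** A *bundle* of a leader $u$ consists of between $1$ and $a^2$ distinct items of $S_u$. Each item $i$ has a site $Q$ of $u$ and a target $k\in[K]$ with $k\ge\max Q$. The sites must be safe for all small rules.

A *plan* $e$ is such an entry $(i,Q,k)$ together with $u$. It is *free* at the proper ancestors of $u$ and *bound* at the other leaders containing $i$.

For $t\in Q$, consider the sites containing $t$ of $u$, of its parent, and so on up to the root. They form a decreasing chain from $Q$ to $\{t\}$. For a large rule $f$, the *$f$-cell* of $(e,t)$ is the first member of this chain of length at most $\delta l_f$. It exists because $\delta l_f>\delta b\ge1$.

**Tiles.** For an inner leader $u$, put $L_u=a^2l_u$. A *tile* is a subset of $S_u$ that can be placed in $L_u$ consecutive positions while obeying all small rules. It has at most $a^3$ items. Let $T_u$ be the convex hull of the incidence vectors of tiles. It is down-closed and contains the unit vectors of $S_u$.

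**The program.** There is a variable $\xi_M\ge0$ for each bundle $M$. Let $x_e$ be the sum of $\xi_M$ over bundles containing plan $e$. Let $x_{ik}$ be the sum of $x_e$ over plans with item $i$ and target $k$. For a plan with site $Q$ and each $t\in Q$, there is a variable $y_{et}\in[0,x_e/|Q|]$. The constraints are as follows.

- **(C1)** For each leader $u$, the bundles of $u$ and of its ancestors that meet $S_u$ have total $\xi$ at most $1$.
- **(C2)** For each $i$ and $k$, the sum of $y_{et}$ over all $t$ and all plans with item $i$ and target $k$ is at least $(1-d\delta)x_{ik}$.
- **(C3)** For each inner leader $u$ and each block $Q'$ of $u$, we have $z\in(1-5\delta)(B_u/L_u)\,T_u$. Here $z_i$ is the sum of $y_{et}$ over $t\in Q'$ and plans of $i$ that are free at $u$.
- **(C4)** For each large rule $f$ and window $\Omega$ of length $l_f$, the pairs $(e,t)$ with item in $S_f$ and $f$-cell meeting $\Omega$ have total $y$ at most $(1-2\delta)c_f$.

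Bundles and tiles have constant size. They can therefore be enumerated, and the program has polynomial size.

**Lemma 3.** *Fix an outcome of Lemma 2. The program of the chosen stage has a solution with $x_{ip_i}=1-8\delta$ for every $i\in J$.*

*Proof.* We build a solution with $x_{ip_i}=1$ that slightly exceeds (C3) and (C4), and then scale it.

**Bundles.** Put $i\in J$ into $M_u$, where $u$ is the highest leader containing $i$ with $\rho_i\le bl_u$. By Lemma 2(b), $M_u$ has at most $a^2$ items, all with the same range $\rho$. Every item gets the target $p_i$. For the root, its site is $\{p_i\}$.

Draw one uniform $\theta\in[0,1)$. For any other $u$, with site length $B$, give the $j$th item of $M_u$ from the end the site containing $p_i-\lfloor\theta\rho\rfloor-2j(B-1)$. This is a spreading, so it is safe. The choice of $u$ gives $\rho>bB/(2N)$. As $b$ is large, the site lies in
$$\bigl[\,p_i-\lfloor\theta\rho\rfloor-\delta\rho/a,\ \ p_i-\lfloor\theta\rho\rfloor\,\bigr]\subseteq[1,p_i].\tag{3}$$
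Let $\xi_M$ be the probability that bundle $M$ arises.

To check (C1), suppose that $i\in M_{u'}$ and $i'\in M_{u''}$ both lie in $S_u$, where $u'$ is strictly above $u''$ and $u''$ is at or above $u$. Then $i\ne i'$, so $u''$ is inner. Both items lie in $Y_{u''}$ and have the same range. Thus $\rho_{i'}\le bl_{u'}$, contradicting $i'\in M_{u''}$.

Let $\mu_i(t)$ be the sum of $x_e/|Q|$ over plans of $i$ whose site $Q$ contains $t$. It sums to one over $t$. For items outside the root's bundle, each site has probability at most $B/\rho_i$. With (3), this gives
$$\mu_i(t)\le1/\rho_i,\qquad \mu_i(t)=0\ \text{ unless }\ 0\le p_i-t\le(1+\delta)\rho_i.\tag{4}$$

**Crowded slots.** Let $r$ be an inner leader or a large rule, and let $\rho>bl_r$ be a range. Let $\mu^-$ be the sum of $\mu_i$ over the items of $J\cap S_r$ with smaller range. Call $t$ *crowded* for $(r,\rho)$ if

- $\mu^-(t)>\delta/L_r$, when $r$ is a leader;
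- $\sum_{|t'-t|\le2l_r}\mu^-(t')>\delta c_r$, when $r$ is large.

By Lemma 2(a), the number of crowded slots is at most $\rho/(\delta a^2)$ in the first case and $5\rho/(\delta a^5)$ in the second. Both are at most $\delta\rho$.

For a plan of $i$, set $y_{et}=0$ if $t$ is crowded for some $(r,\rho_i)$ with $i\in S_r$. Otherwise set $y_{et}=x_e/|Q|$. By (4), each item loses mass at most $d\delta$, so (C2) holds. Write $y_i(t)$ for the sum of $y_{et}$ over the plans of $i$.

**Constraint (C3).** Fix $u$ and $t$. The items free at $u$ are those of $J\cap S_u$ with range above $bl_u$. Let $\rho$ be the largest range of such an item with $y_i(t)>0$, if there is one. Since $t$ is not crowded for $(u,\rho)$, smaller ranges contribute a vector in $(\delta/L_u)T_u$.

By (4), the contributing items of range $\rho$ have $p_i\in[t,t+(1+\delta)\rho]$. They split into at most $(1+2\delta)\rho/L_u$ tiles, and each has $y_i(t)\le1/\rho$. Summing over $t\in Q'$ gives $z\in(1+3\delta)(B_u/L_u)T_u$.

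**Constraint (C4).** Fix $f=(S,c,l)$ and $\Omega$. Only slots within distance $\delta l$ of $\Omega$ contribute. Call this interval $\Omega^+$.

Suppose first that some item of $S$ with range above $bl$ has positive $y$ in $\Omega^+$. Let $\rho$ be the largest such range. Some slot of $\Omega^+$ is not crowded for $(f,\rho)$, so smaller ranges contribute at most $\delta c$. By (4) and legality, at most $(1+2\delta)c\rho/l$ items of range $\rho$ contribute, each at most $(1+2\delta)l/\rho$. The total is at most $(1+6\delta)c$.

Otherwise only $Y_f$ contributes. The root's bundle contributes at most $a\le\delta c$. Any other item contributes at most the probability that its site meets $\Omega$. By (3), this is at most $\Pr[p_i-\lfloor\theta\rho_i\rfloor\in\Omega]+\delta/a$. By Lemma 2(b) and (c), the total is at most $(1+4\delta)c$.

Multiplying all variables by $1-8\delta$ now satisfies every constraint. ∎

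### 4.3 Rounding

Fix a solution of the program. During rounding, each planned item holds an interval that shrinks to a slot, and it is either alive or dead. Dead items are tracked only for the analysis.

> **Step 1: plans.** Let $o_u$ be the total $\xi$ of the bundles of proper ancestors of $u$ that meet $S_u$. Independently, each leader $u$ draws at most one candidate among its bundles, choosing $M$ with probability $\xi_M/(1-o_u)$, or none if $o_u=1$. From the root downward, use the candidate unless a used bundle of an ancestor meets $S_u$. Items of used bundles start alive and hold their sites.
>
> **Step 2: slots.** Run one round for each inner leader $u$, children before parents. Each item free at $u$ then holds a block $Q'$ of $u$. If alive, it *applies* with probability
> $$\frac{\sum_{t\in Q'}y_{et}}{x_e|Q'|/|Q|},\tag{5}$$
> where $e$ is its plan and $Q$ its planned site. Otherwise it dies. Pack the applicants of each block into sites of $u$ as described below. Free items that receive no site are dead and take a uniformly random site in their block.
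>
> **Step 3: large rules.** For each large rule $f$, consider each planned item of $S_f$ when it first held an interval of length at most $\delta l_f$, either after Step 1 or after a complete round. That interval is its $f$-cell. If it was then alive, it *registers* with probability (5), with the cell as $Q'$. The item dies if it does not register, or if some window of $f$ meeting its cell meets the cells of more than $c_f$ registered items.

The page consists of the items alive at the end.

**Packing a block.** Let $z$ be the vector in (C3), and put $\nu=B_u/L_u\ge N/a^2$. Then $z(S_u)\le a^3\nu$. Put $\eta=\delta^2/(8d^2a^6)$ and draw $\zeta$ uniformly from $\{\eta,\eta^2,\dots,\eta^{1/\delta}\}$.

A rule $r$ of the group of $u$ is *heavy* if $r=u$ or $z(S_r)\ge\zeta\nu$. Any other rule of the group is *light* if $z(S_r)<\eta\zeta\nu$, and *intermediate* otherwise. The *type* of an item is the lowest heavy rule containing it. The type determines which heavy rules contain the item. There are at most $\kappa=2da^3/\zeta$ types.

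By (C3) and Carathéodory's theorem, the type totals of $z$ are a combination of those of at most $\kappa+1$ tiles, with total coefficient $(1-5\delta)\nu$. Round the coefficients up, and add $m=\lfloor\delta\nu/\kappa\rfloor$ singleton tiles of each type. For large $N$, this gives at most $(1-3\delta)\nu$ tiles.

The block has room for that many *frames* of length $L_u+2al_u$. In each frame, leave the first $al_u$ slots idle and spread one tile over sites in the remainder. It fits by (2), as $b$ is large. Regard the occupied sites as *holes* labelled by type. A type $\tau$ has at least $z(\tau)+m$ holes. Now proceed as follows.

1. If a type has more applicants than holes, they all die. Otherwise map them to its holes by a uniformly random injection.
2. Kill every applicant that lies in an intermediate rule, or that shares both a frame and a light rule with another applicant.
3. Rotate the block cyclically by a uniformly random number of sites.
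4. Kill every applicant whose site is within distance $al_u$ of the block's left end, or of the site of an item bound at $u$.

**Lemma 4.** *Each bundle $M$ is used with probability $\xi_M$. Given an item's plan, its interval after each round is uniform among the aligned intervals of that length in its planned site. After the round of $u$, the live items of $S_u$ are safe for the group of $u$. The final page is legal.*

*Proof.* The candidate distributions exist by (C1). At most one used bundle of $u$ or its ancestors meets $S_u$. By induction from the root, $u$ is blocked with probability $o_u$, independently of its candidate. This proves the first claim, and also that no item gets two plans. The second claim follows from the uniform rotations and the uniform sites of unplaced items.

The rules of the group of $u$ have windows of length at most $al_u$. The items bound at $u$ lie in one bundle, so they are safe. Because of the idle slots and the last packing step, a window that meets a live free item meets only live items of the same frame, in their relative positions before rotation. Heavy rules hold there because types are preserved. A light rule has at most one live item in the frame, and an intermediate rule has none.

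Later steps only shrink intervals and kill items. So all small rules hold at the end, including the root rule. Step 3 enforces the large rules. ∎

The items are not independent, but each random choice affects few of them. Let $U$ be a set of leaders that contains all leaves and is closed under taking children. The *$U$-state* of an item consists of its plan, its interval and status after Step 1 and the rounds of $U$, and its private coins for (5).

**Lemma 5.** *Let $Z$ count the items whose $U$-states satisfy given conditions. Suppose that at most $\Delta$ items are ever counted under each maximal member of $U$. Put $\Gamma=(d+1)(2a^2)^{d+1}$. Conditioned on the $U$-state of any one item, for every $s>0$,*
$$\Pr\bigl[Z>\mathbb EZ+\Gamma\Delta+s\bigr]\le\Gamma\Delta\,\mathbb EZ/s^2,$$
*where $\mathbb EZ$ is the unconditional mean.*

*Proof.* Use one independent variable for the candidate of each leader outside $U$. Use one more for each maximal member of $U$, comprising all choices in its subtree and the private coins of its items. Each item's state depends on at most $d+1$ variables.

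Changing a variable of the second kind changes $Z$ by at most $\Delta$. Now change a candidate, and consider the bundles used in only one of the two runs. At the changed leader they contain at most $2a^2$ items. A lower leader behaves differently only if its class contains an item of such a bundle above it. So each further level multiplies the number of these items by at most $1+a^2$. A maximal member of $U$ containing none of them is unaffected. In either case, $Z$ changes by at most $D=(2a^2)^{d+1}\Delta$.

Let $Z^{(j)}$ result from resampling variable $j$. Then $(Z-Z^{(j)})_+$ is at most the number of counted items that depend on $j$. The Efron–Stein inequality [17, Theorem 3.1] is the first step in
$$\operatorname{Var}Z\le\sum_j\mathbb E\bigl[(Z-Z^{(j)})_+^2\bigr]\le D(d+1)\,\mathbb EZ=\Gamma\Delta\,\mathbb EZ.$$
Finally, resample the variables on which the given item depends. The result is a copy of $Z$ that is independent of the item's state and within $\Gamma\Delta$ of $Z$. Apply Chebyshev's inequality to this copy. ∎

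**Lemma 6.** *Given that item $i$ is planned with target $k$, it dies with probability $O(\delta)$.*

*Proof.* We consider the three causes of death.

**Coins.** Given plan $e$, uniformity shows that a particular coin (5) is tossed and fails with probability at most $1-\sum_ty_{et}/x_e$. By (C2), the average of this bound over plans with target $k$ is at most $d\delta$. There are at most $d$ coins.

**Packing.** Suppose that $i$ applies to a block of $u$. It lies in an intermediate rule with probability at most $d\delta$ over $\zeta$. Now fix $\zeta$.

The unconditional expected number of applicants to this block from any set $S$ is at most $z(S)$. Apply Lemma 5 with $U$ consisting of all leaders except $u$ and its ancestors. Applicants under one inner child of $u$ hold the same interval and are safe for that child's rule, so $\Delta=a$ is valid. Both $m$ and $\eta\zeta\nu$ grow linearly in $N$, as does our bound on the variance. For large $N$, each of the following therefore fails with conditional probability at most $\delta$:

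- the type $\tau$ of $i$ has at most $z(\tau)+m$ applicants;
- a given light rule containing $i$ has at most $2\eta\zeta\nu$ applicants.

Assume that all these bounds hold. Another applicant enters the frame of $i$ with probability at most $a^3/(m-1)$, and $m-1\ge\delta\zeta\nu/(4da^3)$. So a light rule kills $i$ with probability at most
$$2d\eta\zeta\nu\cdot\frac{4da^6}{\delta\zeta\nu}=\delta.$$
At most $a^2$ items are bound at $u$, and their sites have length at most $l_u$. By the random rotation, the last packing step kills $i$ with probability $O(a^3/N)$, which is at most $\delta$. The item takes part in at most $d$ rounds.

**Large rules.** Suppose that $i$ registers for $f=(S,c,l)$ with cell $C$. The right ends of the windows meeting $C$ lie in an interval of at most $2l$ integers. By (C4), the cells that start in this interval have $y$-mass at most $2c$.

Split these windows greedily into maximal consecutive runs, subject to the following condition. The cells that start after the first window of a run ends, but no later than its last window ends, have mass at most $\delta c$. Each break accounts for a separate mass above $\delta c$, so there are at most $1+2/\delta$ runs. The union of a run has length at most $3l$. By (C4) for its first window, the cells meeting the union have mass at most $(1-\delta)c$.

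Let $Z$ count the registered items whose cells meet such a union. Then $\mathbb EZ\le(1-\delta)c$. Apply Lemma 5 with $U$ consisting of the leaves and the inner leaders with $B_u>\delta l$. The $U$-states determine cells and registration. Registered items under a maximal inner $u\in U$ are safe for $u$, and $l<2Nl_u/\delta$. So at most $a\lceil3l/l_u\rceil\le7aN/\delta=:\Delta$ of them are counted.

Since $c>b$ and $b$ is large, the conditional probability of $Z>c$ is at most
$$\frac{\Gamma\Delta c}{(\delta c-\Gamma\Delta)^2}\le\delta^2.$$
A union bound over the runs and the at most $d$ large rules of $i$ gives $O(\delta)$. ∎

### 4.4 Exact Probabilities

Truthfulness needs exact marginals, whereas Lemma 6 gives only a bound. We use a linear Bernoulli factory [12,13]. For a fixed $C>1$, it turns a coin of unknown bias $q$, with $Cq\le1/2$, into a coin of bias exactly $Cq$, using constant expected time and tosses.

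*Proof of Theorem 1.* Take a rational $\varepsilon_0\in(0,\varepsilon/2]$. Choose $\delta$ so small that the probability $q_{ik}$ in Lemma 6 is at most $\varepsilon_0/2$, and that the losses in Lemmas 2 and 3 total at most $\varepsilon_0$.

Let $P_j$ be the projection of the program of stage $j$ onto the variables $x_{ik}$. Let $P$ be the set of nonnegative matrices dominated by a point of
$$(1-\varepsilon_0)\operatorname{conv}\bigcup_jP_j.$$
It has a linear description of polynomial size: take one copy of each program and scale its right-hand side by a convex coefficient. Averaging Lemma 3 over the outcomes of Lemma 2 shows that $(1-\varepsilon_0)^2\chi(p)\in P$. This proves part 1.

For part 2, compute such a dominating point, choose a stage by its convex coefficient, and round that stage's solution $x'$. Item $i$ is shown with target $k$ with probability $(1-q_{ik})x'_{ik}$, in a slot no later than $k$.

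We can toss a coin of bias $q=q_{ik}$ by repeating the rounding independently until $i$ is planned with target $k$, and observing whether it dies. The factory then gives coins of bias $q/\varepsilon_0$. Draw $h\ge0$ with probability $(1-\varepsilon_0)\varepsilon_0^h$, and retain $i$ if $h$ such coins all show heads. This happens with probability
$$(1-\varepsilon_0)\sum_{h\ge0}q^h=\frac{1-\varepsilon_0}{1-q}.$$
The marginal becomes exactly $(1-\varepsilon_0)x'_{ik}$. A final deletion with known probabilities passes from the dominating point to $x$.

One toss of the $q_{ik}$-coin takes $1/x'_{ik}$ roundings in expectation, but tosses are needed only with probability at most $x'_{ik}$. Hence the total expected time is polynomial. ∎

## 5 Limits of the Result

Take $\alpha=0$, unit volumes and a common click curve $\gamma_{ik}=\beta_k$. The problem is then to find a legal page maximizing the sum of $\beta_k$ over occupied slots.

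**Theorem 4.** *Suppose also that all quotas are one.*

1. *For disjoint classes, the problem is strongly NP-hard and has no fully polynomial approximation scheme unless P = NP.*
2. *For classes that come from two partitions of the items, it is APX-hard.*

*Proof.* (1) Yu, Hoogeveen and Lenstra [18] proved the following problem strongly NP-complete, and we adapt their use of it for scheduling with delays. Given integers $u_1,\dots,u_m,e$ with $\sum_ju_j+m(m+1)=me$, are there permutations $\lambda,\mu$ of $[m]$ with $u_j+\lambda_j+\mu_j=e$ for all $j$? We may assume $2\le e-u_j\le2m$.

Take $K=2m$ and $\beta\equiv1$. Class $j$ has two items and window length $2m+1-e+u_j$. Its items can occupy slots $\lambda_j<2m+1-\mu_j$ exactly when $\lambda_j+\mu_j\le e-u_j$. So a solution gives a full page.

Conversely, in a full page the $\lambda_j$ are distinct positive integers, as are the $\mu_j$, and their total is at most $m(m+1)$. Both must then be permutations of $[m]$, and every inequality is tight. The optimum is an integer at most $2m$, so a fully polynomial scheme would find it.

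(2) Minimum sum edge coloring asks for a proper edge coloring by positive integers with the least sum $\sigma$. It is APX-hard for bipartite graphs of maximum degree three [19]. Let the edges $1,\dots,m$ be the items. Each vertex gives a rule on its incident edges, with quota one and window length $l=5m$. The two sides of the graph give the two partitions. Put $K=5l$ and $\beta_k=6-\lceil k/l\rceil$.

A legal page gives the proper partial coloring $\lceil p_i/l\rceil$. Each edge has at most four neighbors, so this extends to all edges with colors at most five. A page of value $V$ thus yields a coloring of sum at most $6m-V$.

Conversely, an optimal coloring uses colors at most five. Placing edge $i$ of color $j$ in slot $(j-1)(l+m)+i$ gives a legal page of value $6m-\sigma$. The optimum is therefore $6m-\sigma\le5\sigma$. A $(1-\varepsilon)$-optimal page yields a coloring of sum at most $(1+5\varepsilon)\sigma$. ∎

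The same reductions exclude the corresponding randomized schemes unless NP ⊆ BPP.

## 6 Conclusion

For independent regular values, non-increasing click curves and nested sparsity rules of bounded depth, the optimal trade-off between revenue and volume can be approached to any fixed accuracy in expected polynomial time. The mechanism is truthful in expectation and obeys every rule on every page. Three questions remain open.

- Is there an approximation scheme for nested rules of unbounded depth?
- Can the degree of the polynomial be made independent of $\varepsilon$, or the mechanism be made deterministic?
- What is the best approximation ratio for two crossing partitions?

## Appendix: The Greedy Mechanism Is Not Optimal

Take $\alpha=0$, unit quality factors, and three slots with exposures $1$, $0.9$ and $0.8$. Allow one ad in any two consecutive slots. There are two ads of volume $10$, and three organic items of volumes $11$, $1$ and $1$.

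The column mechanism of [1] shows the best organic item, an ad, and another organic item. Its volume is $11+9+0.8=20.8$. The legal page with the best organic item between the two ads has volume $10+9.9+8=27.9$.
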